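# A short proof of uniform non-convex Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mimmo, Marconi and Notarstefano showed that extremum seeking with a high-pass filter reaches a neighbourhood of the global minimiser of a non-convex cost, with a gain limited by the Lipschitz constant of the cost and not by its magnitude. This note gives a short, self-contained proof. A single scalar differential inequality bounds the filter output for all time, wherever the optimisation variable is. It follows that the one-period mean of that variable moves monotonically until it is close to the attractor. The gain bound is explicit and depends on the size of the initial set only through the Lipschitz constant. The companion global theorem is also proved, without any restriction on the initial filter state.

## I. Introduction

The stability theory of Extremum Seeking (ES) developed from the local result of [1] to the semi-global results of [2] and the treatment of local extrema in [3]. Mimmo, Marconi and Notarstefano [4], extending [5], considered costs lying at bounded distance from a quasi-convex function. Their main result [4, Theorem 1] is that a high-pass filter makes the admissible gain uniform in the magnitude of the cost. A global counterpart is stated in [4, Theorem 2]. Statement numbers and comparisons below refer to the arXiv text of [4].

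Such results are usually obtained by establishing stability of an *average* system and transferring it to the oscillating one, as in [6]. Recent examples are [7], on global Lie-bracket schemes, and [8], on unfiltered schemes with locally Lipschitz costs. Return maps are used in [9] for the unfiltered scheme and costs with a single critical point.

The closest method to the present one is the time-delay approach of Fridman and Zhang [10], applied to ES in [11]–[13], which integrates the dynamics over one dither period. The moving mean used below is borrowed from it: up to a time shift, it is the variable $z$ of [12, eq. (17)]. The estimates in [12], which concern quadratic costs, rest on bounds for the state and for the value of the cost.

The contribution of this note is the observation that the filtered scheme needs neither bound. The filter output can be estimated *first*, from Lipschitz continuity alone, and this estimate controls every averaging error on the whole time axis. No averaging theorem, exponential stability of the attractor, or induction over time intervals is then needed for the main theorem. None of the cited results is used in the proofs.

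Section II fixes the setting. Section III states the key estimate and the two theorems. Section IV gives an example and Section V concludes. The proofs are in the appendices, and that of the main theorem consists of Appendices I, III and IV.

## II. Problem Formulation

Let $h:\mathbb R\to\mathbb R$ be the cost. After a translation, its minimiser is $x^\star=0$.

**Assumption 1.** The function $h$ is locally Lipschitz, and $h(x)>h(0)$ for $x\ne0$.

**Assumption 2.** There are a continuous $m:\mathbb R\to\mathbb R$, a class-$\mathcal K_\infty$ function $\alpha$ and a number $A\ge0$ such that

1. $|h(x)-m(x)|\le A$ for all $x$;
2. $|m(x_2)-m(x_1)|\ge\alpha(|x_2-x_1|)$ whenever $x_1x_2\ge0$.

**Remark 1.** These conditions follow from those of [4], where $h$ is smooth. On each closed half-line, $m$ is continuous, injective, unbounded, and bounded below by $h(0)-A$. Hence $m$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$.

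We write $L_r$ for the Lipschitz constant of $h$ on $[-r,r]$, $M_r$ for the maximum of $|h|$ there, and $|\cdot|_S$ for the Euclidean distance to a set $S$. The *truncation at $r$* is the function $x\mapsto h(\max\{-r,\min\{x,r\}\})$. It is bounded and globally $L_r$-Lipschitz.

For the dither $u(t):=\sin(2\pi t)$ and an amplitude $\delta>0$, let

$$
a(x):=\int_0^1h(x+\delta u(t))\,dt,\qquad b(x):=\int_0^1h(x+\delta u(t))\,u(t)\,dt .
$$

These are the Fourier coefficients $a_{0,\delta}/2$ and $b_{1,\delta}/2$ of [4]. If $h$ is globally $L$-Lipschitz, then so are $a$ and $b$, and

$$
|h(x+\delta u(t))-a(x)|\le2L\delta,\qquad |b(x)|\le L\delta, \tag{1}
$$

the latter because $u$ has zero mean. Finally, define

$$
\underline\delta^\star(\delta):=2\int_0^{1/2}\alpha(\delta u)\,dt,\qquad c(\delta):=2\int_0^{1/2}\big(\alpha(\delta u)-A\big)u\,dt .
$$

**Lemma 1.** *Under Assumptions 1–2, for all $\delta>0$ and $|x|\ge\delta$,*

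$$
\operatorname{sgn}(x)\,b(x)\ \ge\ c(\delta)\ >\ \tfrac2\pi\big(\underline\delta^\star(\delta)-A\big).
$$

See Appendix I for the proof.

## III. The High-Pass Filter (HPF)-ES Algorithm

The scheme studied in [2], [4] is

$$
\dot x=-\gamma\,g\,u,\qquad \dot{\bar y}=\gamma\,g,\qquad g:=h(x+\delta u)-\bar y, \tag{2}
$$

with gain $\gamma>0$ and initial state $(x_0,\bar y_0)$. Primes denote derivatives in the slow time $s=\gamma t$. The average system is

$$
p'=-b(p),\qquad q'=a(p)-q. \tag{3}
$$

The theorem of [4] concerns the distance to an attractor of (3) that has the form of a graph. Only a few properties of this set matter. Call

$$
\mathcal G=\operatorname{graph}\tau|_{\mathcal A_\delta}=\{(p,\tau(p)):p\in\mathcal A_\delta\}
$$

a *target* if $\mathcal A_\delta\subseteq[-\delta,\delta]$ is a compact interval containing all zeros of $b$, the function $\tau$ is continuous, and $\mathcal G$ is forward invariant for (3).

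**Lemma 2.** *Let Assumptions 1–2 hold and let $\underline\delta^\star(\delta)>A$.*

*a) There is a target with $\mathcal A_\delta=[-\delta,\delta]$ and $|\tau-a|\le L_{2\delta}^2\,\delta$ on $\mathcal A_\delta$.*

*b) If the graph of a continuous function over a compact subset of $[-\delta,\delta]$ is globally asymptotically stable for (3), then it is a target.*

The proof is in Appendix II. The lemma serves only to show that targets exist and that they include every set allowed in [4, Lemma 2 and Theorem 1].

### A. The key estimate

Given a solution of (2), let $J_s:=[s/\gamma,\,s/\gamma+1]$ and define the one-period means

$$
X(s):=\int_{J_s}x(t)\,dt,\qquad Y(s):=\int_{J_s}\bar y(t)\,dt .
$$

**Lemma 3.** *Let $h$ be any globally $L$-Lipschitz function. Put $K:=1+L$, let $0<\gamma\le1/(4K^2)$, and set $\nu:=4\gamma K^3\delta$. For each solution of (2) there is $s_0\ge0$ such that, whenever $s=\gamma t\ge s_0$,*

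$$
|Y-a(X)|\le2K^2\delta,\qquad |g(t)|\le4K^2\delta, \tag{4}
$$

$$
|x(t)-X(s)|\le\nu,\qquad|\bar y(t)-Y(s)|\le\nu, \tag{5}
$$

$$
|X'+b(X)|\le\nu,\qquad|Y'+Y-a(X)|\le\nu. \tag{6}
$$

*If $|\bar y_0-a(x_0)|\le\delta$, one can take $s_0=0$.*

The proof is in Appendix III. By (6), $X$ moves in the direction of $-b(X)$ wherever $|b(X)|>\nu$, however far it is from the minimiser.

### B. Semi-global and global convergence

Fix $r,d>0$ and a target, and put $K:=1+L_r$. Choose $B\ge\max_{\mathcal A_\delta}|\tau-a|$ and let

$$
C:=2K^2\delta+Kd+B,\qquad T:=\ln\frac{2C}d,\qquad \eta:=\frac d8\,e^{-KT}.
$$

Choose $\mu>0$ such that $|b(x)|\ge\mu$ whenever $|x|_{\mathcal A_\delta}\ge\eta$. When $\underline\delta^\star(\delta)>A$, such a $\mu$ exists by Lemma 1 and compactness.

**Theorem 1.** *Let Assumptions 1–2 hold. Let $r,\delta,d,\bar b>0$ satisfy $r-d-2\delta>0$ and $\underline\delta^\star(\delta)\ge A+\bar b$. Let $\mathcal G$ be any target, let $0\le r_0\le r-d-\delta$, and set*

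$$
\gamma^\star:=\min\Big\{\delta,\ \frac1{4K^2},\ \frac{\min\{\eta,\mu/2\}}{4K^3\delta}\Big\},\qquad
\bar t:=\frac{2(r_0+\delta)}\mu+T. \tag{7}
$$

*If $\gamma\in(0,\gamma^\star)$, $|x_0|\le r_0$ and $|\bar y_0-a(x_0)|\le\delta$, then the solution of (2) is bounded and*

$$
|(x(t),\bar y(t))|_{\mathcal G}\le d\qquad\forall\,t\ge\bar t/\gamma .
$$

The proof is in Appendix IV.

**Remark 2.** Theorem 1 contains [4, Theorem 1], for the following reasons.

- *Attractor.* By Lemma 2b), any attractor allowed there is a target.
- *Initial states.* There, $r_0$ solves $\beta(r_0,0)=r-d-2\delta$, where $\beta$ is a $\mathcal{KL}$ bound on $|p|_{\mathcal A_\delta}$. Since $\beta(r_0,0)\ge r_0$, this radius is covered. So is the condition $|\bar y_0-a(x_0)|\le\gamma^\star$, because $\gamma^\star\le\delta$.
- *Uniformity.* For the target of Lemma 2a), take $B=L_r^2\delta$ and $\mu=c(\delta)$. Then (7) is an explicit function $\gamma^\star(L_r,\delta,d)$, common to all costs with the same data $\alpha,A$. For any other target, $B$ and $\mu$ also involve that target and the restrictions of $a,b$ to $[-\delta,\delta]$. They are unchanged when a constant is added to $h$ and $\tau$. In no case does $M_r$ or $r_0$ enter $\gamma^\star$.

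**Theorem 2.** *Let Assumptions 1–2 hold with $h$ globally Lipschitz. For every $\epsilon>0$ there is $\gamma^\star(\epsilon)>0$, independent of $\delta$ and of the choice of the bound $A$, with the following property. If $\gamma\in(0,\gamma^\star)$, $0<\delta\le\bar\delta:=\epsilon/3$ and $\underline\delta^\star(\delta)>A$, then every solution of (2) is bounded and*

$$
\limsup_{t\to\infty}|x(t)|\le\epsilon .
$$

This is [4, Theorem 2] without its condition on $\bar y_0$. For fixed $\delta$ it is immediate from Lemmas 1 and 3. Appendix V also establishes the uniformity in $\delta$.

### C. Comments on the earlier proof

The proof in [4] first obtains local exponential stability of the graph from general results on attractors. It then builds a near-identity change of coordinates, estimates both of its components and their derivatives, and compares (2) with (3) during the entire transient. Finally, it iterates the comparison over consecutive intervals. The resulting threshold contains the factor $e^{-\max\{1,L_r\}\bar t}$, so it deteriorates as the initial set grows even when $L_r$ stays bounded.

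Here the transient is settled by the sign of $X'$. A solution of (3) appears only once, on a window of fixed length $T$, in order to locate $\bar y$ relative to $\tau$.

One could also subtract $h(0)$ from $h$ and $\bar y$, which gives $M_r\le rL_r$, and then invoke a semi-global averaging theorem. That route leaves the work to the cited theorem and still gives a threshold depending on $r$.

## IV. Numerical Example

The bounds can be evaluated by hand. The cost

$$
h(x)=h_0+|x|+\tfrac14(1-\cos10x)
$$

has infinitely many local minima and is globally Lipschitz with $L=3.5$. It satisfies Assumption 2 with $m(x)=h_0+\frac14+|x|$, $\alpha(z)=z$ and $A=\frac14$.

For $\delta=1$ we have $c(1)=\frac12-\frac1{2\pi}>0.34$, and $\gamma=4\cdot10^{-4}$ gives $\nu<0.15$. By Lemmas 1 and 3, from slow time $s_0$ onwards $|X|$ decreases at rate at least $0.19$ while $|X|\ge1$. Hence $\limsup_{t\to\infty}|x(t)|\le1.15$ for every $h_0$ and every initial state. The constants have not been optimised.

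## V. Conclusions

The uniformity of the HPF-ES scheme comes from one fact: the filter output is ultimately bounded in terms of the Lipschitz constant and the dither amplitude, whether or not the optimiser has converged. Proving this first reduces the semi-global and global theorems of [4] to elementary scalar estimates.

## References

[1] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[2] Y. Tan, D. Nešić and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, pp. 889–903, 2006.

[3] Y. Tan, D. Nešić, I. Mareels and A. Astolfi, "On global extremum seeking in the presence of local extrema," *Automatica*, vol. 45, pp. 245–251, 2009.

[4] N. Mimmo, L. Marconi and G. Notarstefano, "Uniform non-convex optimisation via Extremum Seeking," arXiv:2206.02313, 2022. Journal version: *IEEE Trans. Automatic Control*, pp. 8263–8276, 2024.

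[5] N. Mimmo, L. Marconi and G. Notarstefano, "Uniform quasi-convex optimisation via Extremum Seeking," arXiv:2204.00580, 2022.

[6] A. R. Teel, J. Peuteman and D. Aeyels, "Semi-global practical asymptotic stability and averaging," *Systems & Control Letters*, vol. 37, pp. 329–334, 1999.

[7] M. Abdelgalil and J. Poveda, "Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$," arXiv:2401.11319, 2024.

[8] A. Williams, "Multivariable extremum seeking for locally Lipschitz objectives," arXiv:2609.04401, 2026.

[9] I. Karafyllis and M. Krstić, "On the existence of periodic solutions with applications to extremum-seeking," arXiv:2602.13615, 2026.

[10] E. Fridman and J. Zhang, "Averaging of linear systems with almost periodic coefficients: A time-delay approach," *Automatica*, vol. 122, 109287, 2020.

[11] Y. Zhu and E. Fridman, "Extremum seeking via a time-delay approach to averaging," *Automatica*, vol. 135, 109965, 2022.

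[12] X. Yang and E. Fridman, "A robust time-delay approach to extremum seeking via ISS analysis of the averaged system," arXiv:2302.01732, 2023.

[13] G. Pan, Y. Zhu, E. Fridman and Z. Wu, "Extremum seeking of general nonlinear static maps: A time-delay approach," *Automatica*, vol. 166, 111710, 2024.

## Appendix I. Proof of Lemma 1

As in [4], pair the two half-periods:

$$
b(x)=\int_0^{1/2}\big[h(x+\delta u)-h(x-\delta u)\big]u\,dt .
$$

For $|x|\ge\delta$, Assumption 2 and Remark 1 show that $\operatorname{sgn}(x)$ times the bracket is at least $2\alpha(\delta u)-2A$. This gives the first inequality.

The second is Chebyshev's integral inequality, which accounts for the weight $u$ absent from $\underline\delta^\star$. The mean of $u$ on $[0,\frac12]$ is $2/\pi$, and $(\alpha(\delta u)-\alpha(2\delta/\pi))(u-2/\pi)$ is positive there except at two points. Integration gives

$$
\int_0^{1/2}\alpha(\delta u)\,u\,dt>\frac2\pi\int_0^{1/2}\alpha(\delta u)\,dt .
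$$

Multiply by $2$ and subtract $2A/\pi$. ∎

## Appendix II. Proof of Lemma 2

a) Truncate $h$ at $2\delta$. This leaves $a$ and $b$ unchanged on $[-\delta,\delta]$ and makes the flow $\phi_s$ of $p'=-b(p)$ complete. Following [4], set

$$
\tau(p):=\int_{-\infty}^0e^\sigma a(\phi_\sigma(p))\,d\sigma .
$$

This function is continuous by dominated convergence. By (1), $|a(\phi_\sigma(p))-a(p)|\le L_{2\delta}^2\delta|\sigma|$, so $|\tau-a|\le L_{2\delta}^2\delta$. The function

$$
q(s):=\tau(\phi_s(p))=\int_{-\infty}^se^{\sigma-s}a(\phi_\sigma(p))\,d\sigma
$$

solves the second equation of (3). By Lemma 1, $[-\delta,\delta]$ is forward invariant and contains all zeros of $b$. Hence the graph is a target.

b) Let $\mathcal A_\delta$ be the compact base of the graph. Stability makes the graph forward invariant. Attractivity forces it to contain every equilibrium $(p,a(p))$ with $b(p)=0$, so $\mathcal A_\delta$ contains the zeros of $b$.

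Suppose $\mathcal A_\delta$ has a gap $(p_1,p_2)$ with $p_1,p_2\in\mathcal A_\delta$. Then $b$ has constant sign on the gap. If $b<0$, solutions starting at $(p,\tau(p_1))$, with $p>p_1$ arbitrarily close to $p_1$, have a first component that reaches $(p_1+p_2)/2$. This contradicts stability. If $b>0$, argue from $p_2$. So $\mathcal A_\delta$ is an interval. ∎

## Appendix III. Proof of Lemma 3

System (2) is globally Lipschitz in the state, so its solutions exist for all time. Put

$$
E(s):=\max_{t\in J_s}|g(t)|,\qquad v(s):=|Y(s)-a(X(s))|+2L\delta .
$$

On $J_s$ both states have speed at most $\gamma E$. Thus, for $t\in J_s$,

$$
|x(t)-X|\le\gamma E,\quad|\bar y(t)-Y|\le\gamma E,\quad
\big|g(t)-\big(h(X+\delta u(t))-Y\big)\big|\le\gamma KE. \tag{8}
$$

Since $X'=-\int_{J_s}gu\,dt$ and $Y'=\int_{J_s}g\,dt$, the last inequality gives

$$
|X'+b(X)|\le\gamma KE,\qquad|Y'+Y-a(X)|\le\gamma KE. \tag{9}
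$$

Together with (1), it also gives $E\le v+\gamma KE$, and therefore

$$
E\le2v,\qquad\gamma K^2E\le v/2. \tag{10}
$$

The function $v$ is locally Lipschitz. By (9), (1) and (10), almost everywhere,

$$
\begin{aligned}
v'&\le-|Y-a(X)|+\gamma KE+L|X'|\\
&\le-v+2L\delta+L^2\delta+\gamma K^2E\\
&\le-\tfrac12v+(K^2-1)\delta .
\end{aligned}
$$

Hence $v\le2K^2\delta$ from some finite $s_0$ onwards, with $s_0=0$ if $v(0)\le2K^2\delta$. For $s\ge s_0$ we then have $E\le4K^2\delta$. This proves (4), and (5)–(6) follow from (8)–(9).

Finally, let $|\bar y_0-a(x_0)|\le\delta$. By (8) and (10),

$$
v(0)\le(1+2L)\delta+\gamma KE(0)\le K^2\delta+\tfrac12v(0),
$$

so $v(0)\le2K^2\delta$. ∎

## Appendix IV. Proof of Theorem 1

Truncate $h$ at $r$, which leaves $a$ and $b$ unchanged for $|x|\le r-\delta$. Lemma 3 applies to the truncated system with $L=L_r$ and $s_0=0$. By (7), $\nu\le\min\{\eta,\mu/2\}$.

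*The optimisation variable.* Let $R:=\max\{r_0,\delta\}+\eta$. Then $|X(0)|\le R$ by (5), and $R+\eta\le r-\delta$ because $2\eta\le d$.

The original function $b$ has no zeros outside the interval $\mathcal A_\delta$. By Lemma 1, it is therefore positive to the right of that interval and negative to the left. By (6), whenever $|X|\le R$ and $|X|_{\mathcal A_\delta}\ge\eta$, the mean $X$ moves towards $\mathcal A_\delta$ with speed at least $\mu/2$. This applies at $X=\pm R$, so $X$ stays in $[-R,R]$. Since $|X(0)|_{\mathcal A_\delta}\le r_0+\delta+\eta$, it also gives

$$
|X(s)|_{\mathcal A_\delta}\le\eta\qquad\forall\,s\ge2(r_0+\delta)/\mu=\bar t-T. \tag{11}
$$

By (5), $|x+\delta u|\le R+\eta+\delta\le r$ at all times. The truncation is thus never active, and the solution is that of the original system. It is bounded, since $\bar y=h(x+\delta u)-g$ and (4) holds.

*The filter state.* Fix $s=\gamma t\ge\bar t$ and put $s_1:=s-T$. By (11) and forward invariance, there is a solution $(p,q)$ of (3) on $[s_1,s]$ that lies in $\mathcal G$ and satisfies $|X(s_1)-p(s_1)|\le\eta$. By (4), at time $s_1$,

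$$
|Y-q|\le|Y-a(X)|+|a(X)-a(p)|+|a(p)-\tau(p)|\le2K^2\delta+L\eta+B\le C .
$$

By (6), almost everywhere on $[s_1,s]$,

$$
|X-p|'\le L|X-p|+\eta,\qquad|Y-q|'\le-|Y-q|+L|X-p|+\eta .
$$

The first inequality gives $|X(\sigma)-p(\sigma)|\le\eta e^{K(\sigma-s_1)}$. The forcing in the second is then at most $K\eta e^{K(\sigma-s_1)}$, so $|Y(s)-q(s)|\le Ce^{-T}+\eta e^{KT}$. Adding the two errors in (5),

$$
|(x(t),\bar y(t))|_{\mathcal G}\le2\eta+2\eta e^{KT}+Ce^{-T}\le\frac d4+\frac d4+\frac d2=d. \qquad∎
$$

## Appendix V. Proof of Theorem 2

Lowering $A$ to $\sup|h-m|$ preserves the hypotheses, so assume that $A$ has this value. Let $L$ be the global Lipschitz constant and $K=1+L$. Both thresholds below are at most $1/(4K^2)$, so Lemma 3 applies. By (4), boundedness of $x$ implies that of $\bar y$.

*Case $A>0$.* The function $\underline\delta^\star$ is of class $\mathcal K_\infty$, so there is $\delta_0>0$ with $\underline\delta^\star(\delta_0)=A$. The strict inequality in Lemma 1 gives $c_0:=c(\delta_0)>0$. Every admissible $\delta$ exceeds $\delta_0$, so $c(\delta)\ge c_0$. Take

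$$
\gamma^\star:=\frac{\min\{1,\,c_0/(2\bar\delta)\}}{4K^3},
$$

which ensures $\nu\le\min\{\delta,c_0/2\}$. By Lemma 1 and (6), $|X|'\le-c_0/2$ whenever $s\ge s_0$ and $|X|\ge\delta$. Eventually, therefore, $|X|\le\delta$ and $|x|\le2\delta\le\epsilon$.

*Case $A=0$.* Now $h=m$, and $\delta$ may be arbitrarily small. Since $c(\delta)/\delta$ may tend to zero, we replace (6) by an exact identity, obtained by linear decoupling. Take $\gamma^\star:=1/(20K^2)$ and put

$$
\theta:=\arctan\frac\gamma{2\pi},\qquad w(t):=\sin(2\pi t-\theta),\qquad k(t):=\sin\theta\,\cos(2\pi t-\theta).
$$

Then $u-k=w\cos\theta$ and $\dot k=-\gamma w\cos\theta$, so (2) gives

$$
\frac d{dt}(x+k\bar y)=-\gamma\cos\theta\;h(x+\delta u)\,w .
$$

Let $t_0\ge s_0/\gamma$ be a zero of $k$, and set $t_n:=t_0+n$ and $\xi_n:=x(t_n)$. Then

$$
\xi_{n+1}-\xi_n=-\gamma\cos\theta\;I_n,\qquad I_n:=\int_{t_n}^{t_{n+1}}h(x+\delta u)\,w\,dt .
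$$

On $[t_n,t_{n+1}]$, (4) gives $|x-\xi_n|\le\delta/5$. Also $|u-w|\le\theta\le1/20$. Hence $x+\delta u$ is within $\delta/4$ of $\xi_n+\delta w$.

Suppose $\xi_n\ge2\delta$. Since $h$ increases on $[0,\infty)$, the function $D(z):=h(\xi_n+\delta z)-h(\xi_n-\delta z)$ is odd and increasing on $[-1,1]$. Treating $w>0$ and $w<0$ separately, monotonicity gives

$$
I_n\ge\int_0^{1/2}D\big(u-\tfrac14\big)\,u\,dt .
$$

On $[\frac1{12},\frac5{12}]$ we have $u\ge\frac12$, and the integrand is at least $D(\frac14)/2$. On the remaining set, of length $\frac16$, it is at least $-D(\frac14)/2$. Therefore

$$
I_n\ge\tfrac1{12}D\big(\tfrac14\big)\ge\tfrac1{12}\alpha(\delta/2).
$$

If $\xi_n\le-2\delta$, the same estimate applied to $-h$ gives $I_n\le-\alpha(\delta/2)/12$.

No step exceeds $\delta/5$, so $|\xi_n|$ decreases by at least a fixed positive amount whenever $|\xi_n|\ge2\delta$. Eventually, therefore, $|\xi_n|\le2\delta+\delta/5$ and $|x(t)|\le3\delta\le\epsilon$. ∎
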